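\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\al}{\alpha}
\newcommand{\gam}{\gamma}
\newcommand{\lam}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\tz}{\theta_0}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Pfix}{P_N^{\mathrm{fix}}}
\newcommand{\Pms}{P_N^{\mathrm{ms}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gap}{Gap}
\allowdisplaybreaks

\begin{document}
\title{Spectral gaps and optimal mixing times in Bayesian inference for stable L\'evy driven stochastic differential equations}
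\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian inference for a stochastic differential equation driven by a symmetric $\beta$-stable L\'evy process, $1\le\beta<2$, and observed at $N$ times in a fixed interval. Jasra, Kamatani and Masuda showed that their Metropolis-within-Gibbs algorithm for the quasi-posterior is locally consistent when started at stationarity. Under the same assumptions we obtain convergence rates and treat arbitrary starting points. From starts near the true value their algorithm converges geometrically, uniformly in $N$, up to a remainder smaller than any power of $N$. From the worst start it needs at least order $\sqrt N$ iterations, and it can need $\exp(\lam N^{2/\beta-1})$. We then randomize the proposal scale and the number of latent draws. The resulting algorithm has a spectral gap bounded away from zero and a worst-case mixing time of order $\log^2N$, even when the quasi-posterior has several modes. No random walk algorithm whose increments follow a mixture of centred Gaussian laws achieves a smaller order. For Lipschitz priors we also find the exact rate in the Bernstein--von Mises theorem.
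\end{abstract}

\section{Introduction}

Stochastic differential equations (SDE) driven by a stable L\'evy process are a standard model for time series with heavy-tailed increments, in finance and in the physical sciences; see \cite{Sato} for background on stable processes. This article concerns the cost of Bayesian inference for such an equation when the number $N$ of observations in a fixed time interval is large.

Since the transition density is unknown, inference is usually based on the stable quasi-likelihood of Masuda \cite{Mas}. Jasra, Kamatani and Masuda \cite{JKM} proved a Bernstein--von Mises theorem for the resulting quasi-posterior. They also constructed a Markov chain Monte Carlo (MCMC) algorithm which never evaluates the stable density. Their main result, Theorem 3.1, says that this algorithm is locally consistent in the sense of \cite{Kam}: if the chain starts from the quasi-posterior, then its empirical distribution after $M$ iterations approaches the quasi-posterior as $M,N\to\infty$. This statement carries no rate, and it presupposes one exact draw from the target.

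Later work on the model has mostly dealt with point estimation, including small or unknown stable index \cite{CG19,CG20}. In the MCMC literature, Bernstein--von Mises theorems have been turned into mixing time bounds in \cite{BC,AZ} and, for Metropolis-within-Gibbs schemes, in \cite{ARZ}. These bounds need a warm or specially constructed start, and they give no spectral gap. Indeed, convergence of the targets in total variation does not control the conductance \cite[Remark 8]{ARZ}. Convergence rates that are stable in the sample size are known for particular Gibbs samplers \cite{EJ,QH}, and explicit gaps are known under log-concavity \cite{ALPW,SZ}. Our target need not be log-concave or unimodal, and its two blocks of parameters concentrate at different rates. Working under the assumptions of \cite{JKM}, we prove the following.
\begin{itemize}
\item A multiscale version of the algorithm of \cite{JKM} has a spectral gap bounded below uniformly in $N$, and it mixes from every starting point in $O(\log^2N)$ iterations. It uses twice as many latent draws per iteration on average, and it too avoids the stable density.
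\item The order $\log^2N$ is optimal among all random walk algorithms with Gaussian mixture increments, whatever their acceptance rule.
\item The original algorithm converges geometrically from starts near the true value, up to a very small remainder. This gives local consistency with a rate and without stationarity. Its worst-case mixing time is at least of order $\sqrt N$. For priors bounded below, that order is attained if the limiting contrasts have no spurious stationary point, whereas a spurious mode makes the mixing time exponential in a power of $N$.
\item If the prior is Lipschitz at the true value, the Bernstein--von Mises theorem holds at the rate $N^{1/2-1/\beta}$, which cannot be improved.
\end{itemize}

The ingredients of the modified algorithm are known. Mixtures of local and long-range proposals were analysed by Guan and Krone \cite{GK}, and randomized step sizes in \cite{GLR}. Log-uniform step sizes come from blind optimization \cite{RH}. In that setting Dietzfelbinger, Rowe, Wegener and Woelfel \cite{DRWW} proved that $\log^2n$ is the optimal search time on $\{0,\dots,n\}$, and our lower bound uses a continuous version of their potential function. Refreshing latent variables along a path between the current and proposed values is an idea of Neal \cite{Neal}; see also \cite{YAD}. Our contribution is the analysis, which rests on estimates for the quasi-likelihood over the whole parameter space. As in \cite{JKM}, the index $\beta\in[1,2)$ is known and the dimension of the parameter is fixed.

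Section \ref{sec:model} describes the model and the algorithms, and states the Bernstein--von Mises theorem. Section \ref{sec:theory} contains the results on MCMC, and Section \ref{sec:ex} gives two examples. The proofs are collected in the appendices.

\section{Stable L\'evy SDE, model and algorithms}\label{sec:model}

\subsection{Setup}

Let $J$ be a L\'evy process with $\E e^{iuJ_1}=e^{-|u|^\beta}$, $1\le\beta<2$, and let $\phi_\beta$ be the density of $J_1$. The real-valued process $X$ solves
\[
\dif X_t=a(X_t,\al)\dif t+c(X_{t-},\gam)\dif J_t,\qquad 0\le t\le T,
\]
with $X_0$ independent of $J$. The parameter $\theta=(\al,\gam)$ lies in $\Theta=\Theta_\al\times\Theta_\gam\subset\R^{p}$, where $\Theta_\al\subset\R^{p_\al}$ and $\Theta_\gam\subset\R^{p_\gam}$ are bounded, open and convex. The data are $X_{nh}$, $0\le n\le N$, with $h=T/N$ and $T$ fixed. They are generated under a true value $\tz=(\al_0,\gam_0)\in\Theta$. Put
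\[
b(x,\al)=\frac{a(x,\al)-a(x,\al_0)}{c(x,\gam_0)},\qquad s(x,\gam)=\log\frac{c(x,\gam)}{c(x,\gam_0)},
\]
and, for $y=(y_1,y_2)\in\R^2$,
\[
\ell(z,y)=-y_2+\log\phi_\beta\big(e^{-y_2}(z-y_1)\big),\qquad
k(y)=\int\{\ell(z,0)-\ell(z,y)\}\phi_\beta(z)\dif z .
\]
Thus $k$ is the Kullback--Leibler divergence in the stable location-scale family, and $\nabla^2k(0)=\diag(C_\al(\beta),C_\gam(\beta))$ is the Fisher information of that family. The information matrix of the SDE is
\[
I(\tz)=\diag\bigg(\frac{C_\al(\beta)}T\int_0^T\partial_\al b(X_t,\al_0)^{\otimes2}\dif t,\ \frac{C_\gam(\beta)}T\int_0^T\partial_\gam s(X_t,\gam_0)^{\otimes2}\dif t\bigg).
\]

\begin{assumption}[Regularity]\label{A1}
The maps $a(\cdot,\al_0)$ and $c(\cdot,\gam_0)$ are Lipschitz, and $c>0$. For $i\le3$ and $j\le2$ the derivatives $\partial_\al^i\partial_x^ja$ and $\partial_\gam^i\partial_x^jc$ exist and are continuous in the parameter. These derivatives and $1/c$ grow at most polynomially in $x$, uniformly on $\overline\Theta$.
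\end{assumption}

\begin{assumption}[Identifiability]\label{A2}
Almost surely, $I(\tz)$ is positive definite, and $\tz$ is the only $\theta\in\overline\Theta$ such that $b(X_t,\al)=s(X_t,\gam)=0$ for almost every $t\in[0,T]$.
\end{assumption}

\begin{assumption}[Prior]\label{A3}
The prior has a bounded density $\pi$ on $\Theta$, and $\pi$ is continuous at $\tz$ with $\pi(\tz)>0$.
\end{assumption}

These are the assumptions of \cite{JKM}, with identifiability written in the pathwise form used in Section 2.1 and Appendix A of that paper. The rate matrix is
\[
D_N=\diag(r_NI_{p_\al},\sqrt NI_{p_\gam}),\qquad r_N=\sqrt Nh^{1-1/\beta}=T^{1-1/\beta}N^{1/\beta-1/2}.
\]
We take $N$ so large that $h\le1$ and $1\le r_N\le\sqrt N$. Throughout, $u=(u_\al,u_\gam)=D_N(\theta-\tz)$ denotes the rescaled parameter, which ranges over $\mathbb U_N=D_N(\Theta-\tz)$.

A statement involving constants $C$ and $\lam$ holds \emph{with high probability} (w.h.p.) if for every $\varepsilon>0$ there are non-random $C,\lam\in(0,\infty)$ and $N_0$ such that, for each $N\ge N_0$, it is true outside an event of probability at most $\varepsilon$. It holds w.h.p.\ \emph{on} an event $\Omega'$ if it is true on $\Omega'$ outside such an event. The values of $C$ and $\lam$ may change from line to line.

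\subsection{Quasi-posterior and Markov chain Monte Carlo methods}

\subsubsection{Quasi-posterior distribution}

Define the residuals and the quasi-likelihood by
\[
\ep_n(\theta)=\frac{X_{nh}-X_{(n-1)h}-ha(X_{(n-1)h},\al)}{h^{1/\beta}c(X_{(n-1)h},\gam)},\qquad
\mathbb L_N(\theta)=\prod_{n=1}^N\frac{\phi_\beta(\ep_n(\theta))}{c(X_{(n-1)h},\gam)}.
\]
The quasi-posterior is $\Pi_N(\dif\theta)\propto\mathbb L_N(\theta)\pi(\theta)\dif\theta$. It is carried by $\Theta_+=\{\theta\in\Theta:\pi(\theta)>0\}$, which is the state space of our chains.

Let $F_\beta(\dif v)=f_\beta(v)\dif v$ be the positive stable law with Laplace transform $e^{-(2t)^{\beta/2}}$, and let $\phi(\cdot\,;v)$ be the $N(0,v)$ density. Then
\begin{equation}\label{eq:mix}
\phi_\beta(x)=\int_0^\infty\phi(x;v)F_\beta(\dif v),\qquad\text{and we set}\quad F_\beta(\dif v|x)=\frac{\phi(x;v)F_\beta(\dif v)}{\phi_\beta(x)}.
\end{equation}
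Following \cite{JKM}, introduce latent variables $V=(V_1,\dots,V_N)$ and the complete quasi-likelihood
\[
\mathbb L_N(\theta|V)=\prod_{n=1}^N\frac{\phi(\ep_n(\theta);V_n)f_\beta(V_n)}{c(X_{(n-1)h},\gam)}.
\]
A ratio $\mathbb L_N(\theta'|V)/\mathbb L_N(\theta|V)$ is explicit, because $f_\beta$ cancels. As in \cite{JKM}, a draw from $F_\beta(\cdot|x)$, obtained by rejection sampling, is our basic operation.

\subsubsection{MCMC algorithms}

Algorithm \ref{alg} depends on a fixed positive definite matrix $\Sigma$, and on the laws of a scale $S\ge1$ and an integer $K\ge1$.

\begin{algorithm}[ht]
\caption{One iteration from $\theta\in\Theta_+$}\label{alg}
\begin{algorithmic}
\State Draw $S$, $K$ and $Z=(Z_\al,Z_\gam)\sim N_p(0,\Sigma)$ independently.
\State $\theta^*\gets\theta+D_N^{-1}\big((S\wedge r_N)Z_\al,\ SZ_\gam\big)$. If $\theta^*\notin\Theta_+$, stay at $\theta$ and stop.
\State $\theta^{(j)}\gets\theta+(j/K)(\theta^*-\theta)$ for $j=0,\dots,K$.
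\State Draw $V_n^{(j)}\sim F_\beta(\cdot|\ep_n(\theta^{(j)}))$ independently for $1\le n\le N$ and $0\le j<K$.
\State Move to $\theta^*$ with probability
$\displaystyle 1\wedge\frac{\pi(\theta^*)}{\pi(\theta)}\prod_{j=0}^{K-1}\frac{\mathbb L_N(\theta^{(j+1)}|V^{(j)})}{\mathbb L_N(\theta^{(j)}|V^{(j)})}$; otherwise stay at $\theta$.
\end{algorithmic}
\end{algorithm}

We consider two choices.
\begin{itemize}
\item The \emph{fixed-scale algorithm} has $S=K=1$. This is Algorithm 1 of \cite{JKM}. Its kernel is denoted by $\Pfix$.
\item The \emph{multiscale algorithm} has $K=j$ with probability $2^{-j}$, $j\ge1$. The scale $S$ equals $1$, $r_N$, $\sqrt N$ or $N^{U/2}$, each with probability $1/4$, where $U$ is uniform on $[0,1]$. Its kernel is denoted by $\Pms$.
\end{itemize}
Both kernels are $\Pi_N$-reversible (Lemma \ref{lem:acc}). The multiscale algorithm draws at most $2N$ latent variables per iteration on average, and it needs no preliminary estimate of $\tz$.

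\subsection{Bernstein--von Mises theorem with a rate}

Let $\mathbb H_N=\log\mathbb L_N$ and $\Delta_N=D_N^{-1}\partial_\theta\mathbb H_N(\tz)$. Write $\bar\Pi_N(\dif u)=\bar\pi_N(u)\dif u$ for the quasi-posterior of $u$, and $\varphi_N$ for the density of $N_p(I(\tz)^{-1}\Delta_N,I(\tz)^{-1})$. Set
\[
\delta_N(t)=\int e^{t|u|}\,|\bar\pi_N(u)-\varphi_N(u)|\dif u .
\]
Theorem 2.1 of \cite{JKM} states that $\delta_N(0)=o_p(1)$.

\begin{theorem}\label{thm:bvm}
Under Assumptions \ref{A1} to \ref{A3}, $\delta_N(t)=o_p(1)$ for every $t\ge0$. If moreover $\pi(\theta)-\pi(\tz)=O(|\theta-\tz|)$, then $\delta_N(t)=O_p(r_N^{-1})$. This rate is sharp in every model: $\delta_N(0)=o_p(r_N^{-1})$ cannot hold both for the prior $\pi$ and for the prior proportional to $e^{\al_1}\pi(\theta)$, where $\al_1$ is the first coordinate of $\al$.
\end{theorem}

See Appendix \ref{app:bvm} for the proof.

\section{Large sample properties of the algorithms}\label{sec:theory}

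\subsection{Spectral gap and mixing time}

\subsubsection{Some general notions}

We write $\mathbf P$ and $\mathbf E$ for probability and expectation over the randomness of an algorithm, given the data. Let $\|\nu\|_\TV=\sup_{|f|\le1}|\nu(f)|$, and let $\|\nu\|_{\mathrm{BL}}$ be the same supremum restricted to $1$-Lipschitz $f$. For a $\mu$-reversible kernel $P$ put
\[
\Gap(P)=1-\sup_{\mu(f)=0,\ \mu(f^2)=1}\|Pf\|_{L^2(\mu)},\qquad
\tmix(P)=\inf\Big\{m:\sup_x\|P^m(x,\cdot)-\mu\|_\TV\le\tfrac12\Big\}.
\]
Let $F_M$ be the empirical distribution of the rescaled iterates $u_0,\dots,u_{M-1}$. Local consistency, as proved in \cite{JKM}, means that
\begin{equation}\label{eq:lc}
\|F_M-\bar\Pi_N\|_{\mathrm{BL}}\to0\quad\text{in probability as }M,N\to\infty
\end{equation}
when $u_0\sim\bar\Pi_N$. Our lower bound applies to the following class of algorithms.

\begin{definition}
An adapted process $(\vartheta_m)$ in $\R^p$ is a \emph{Gaussian mixture walk} if $\vartheta_m\in\{\vartheta_{m-1},\vartheta_{m-1}+W_m\}$, where $W_m$ is independent of the past. The $W_m$ are all distributed as $\Gamma Z$, where $Z\sim N_p(0,I_p)$ and $\Gamma$ is a random $p\times p$ matrix independent of $Z$.
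\end{definition}

The acceptance rule is arbitrary. The law of $\Gamma$ may depend on $N$, on the data and even on $\tz$, but not on the current state. The class contains both of our algorithms and the pseudo-marginal variant in \cite{JKM}. It also contains the ideal Metropolis algorithm, which evaluates $\phi_\beta$, with Gaussian or Student increments or with Gaussian updates of a random coordinate.

\subsubsection{Sufficient conditions and a lower bound}

In this subsection we leave the SDE aside. Let $\mathcal S\subset\R^p$ be a Borel set, let $E:\mathcal S\to[1,\infty)$ be measurable, and let $\mu(\dif u)\propto e^{-E(u)}\dif u$ be a probability measure on $\mathcal S$. A $\mu$-reversible kernel $P$ is of \emph{Metropolis type} if it draws a proposal $v$ and accepts it with a probability
\begin{equation}\label{eq:dom}
A(u,v)\le1\wedge e^{E(u)-E(v)},
\end{equation}
proposals outside $\mathcal S$ being rejected. For constants $\delta\in(0,1)$, $E_0\ge1$, $L\ge E_0$ and $\bar E\ge4L$, consider the following conditions.
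\begin{itemize}
\item[(C1)] For some probability measure $\nu$, $P(u,\cdot)\ge e^{-E(u)/\delta}\nu$ for all $u$.
\item[(C2)] $P\big(u,\{\sqrt E\le\sqrt{E(u)}-\delta\}\big)\ge\delta$ whenever $E(u)\ge E_0$.
\item[(C3)] $P\big(u,\{E\le(E(u)\wedge\bar E)/2\}\big)\ge1/L$ whenever $E(u)\ge E_0$.
\end{itemize}

\begin{proposition}\label{prop:up}
Let $P$ be of Metropolis type and satisfy (C1) and (C2). There are $C,\lam>0$, depending only on $\delta$ and $E_0$, such that $\Gap(P)\ge1-e^{-\lam}$ and
\begin{equation}\label{eq:geo}
\|P^m(u,\cdot)-\mu\|_\TV\le Ce^{\sqrt{E(u)}-\lam m}\qquad(u\in\mathcal S,\ m\ge0).
\end{equation}
If (C3) also holds, then $\sup_u\|P^m(u,\cdot)-\mu\|_\TV\le4\bar Ee^{-m/(8L)}+Ce^{2\sqrt L-\lam m/2}$.
\end{proposition}

\begin{proposition}\label{prop:low}
There is a constant $C_p$, depending only on $p$, such that every Gaussian mixture walk started at a point $x$ satisfies
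\[
\mathbf P\Big(\min_{j\le m}|\vartheta_j|\le\varrho\Big)\le\frac{C_p\,m}{\log^2(|x|/\varrho)}\qquad(0<\varrho<|x|,\ m\ge0).
\]
\end{proposition}

Both propositions are proved in Appendix \ref{app:gen}.

\subsection{Main result}

We return to the model of Section \ref{sec:model}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{A1} to \ref{A3}, the following hold w.h.p.
\begin{enumerate}
\item[(i)] For $P=\Pfix$ and for $P=\Pms$, all $m\ge0$, and all $\theta$ with $|u|\le\lam r_N$,
\begin{equation}\label{eq:local}
\|P^m(\theta,\cdot)-\Pi_N\|_\TV\le Ce^{C|u|-\lam m}+Ce^{-\lam r_N^2}.
\end{equation}
\item[(ii)] For $P=\Pms$ and all $m\ge0$,
\[
\Gap(P)\ge\lam,\qquad\sup_{\theta\in\Theta_+}\|P^m(\theta,\cdot)-\Pi_N\|_\TV\le CN\exp\Big(-\frac{\lam m}{\log N}\Big).
\]
\item[(iii)] Let $\theta\ne\tz$ be fixed. Every Gaussian mixture walk started at $\theta$ satisfies
\[
\|\mathbf P(\vartheta_m\in\cdot)-\Pi_N\|_\TV\ge2-\frac{C(m+1)}{\log^2N}\qquad(m\ge0).
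\]
For the fixed-scale algorithm and $\gam\ne\gam_0$, one may replace $\log^2N$ by $\sqrt N$.
\end{enumerate}
In particular, $\lam\log^2N\le\tmix(\Pms)\le C\log^2N$ and $\tmix(\Pfix)\ge\lam\sqrt N$.
\end{theorem}

The next statement contains the local consistency proved in \cite{JKM}.

\begin{corollary}\label{cor}
Under Assumptions \ref{A1} to \ref{A3}, w.h.p., for all measurable $f$ with $|f|\le1$ and all $M\ge1$,
\[
\mathbf E|F_M(f)-\bar\Pi_N(f)|^2\le
\begin{cases}
C\big(M^{-1}+M^{-2}|u_0|^2+e^{-\lam r_N^2}\big)&\text{for both kernels, if }|u_0|\le\lam r_N,\\
C\big(M^{-1}+M^{-2}\log^4N\big)&\text{for }\Pms\text{ and every start.}
\end{cases}
\]
Consequently \eqref{eq:lc} holds for both algorithms if $|u_0|=o_p(M\wedge r_N)$. For the multiscale algorithm it holds from arbitrary starting points if $M/\log^2N\to\infty$, and this condition is necessary for a fixed start $\theta\ne\tz$.
\end{corollary}

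The global behaviour of the fixed-scale algorithm depends on the limiting \emph{contrasts}. For $\beta=1$ there is one contrast, and for $\beta>1$ there are two:
\begin{align*}
\beta=1:&\quad\K_\theta(\theta)=\frac1T\int_0^Tk\big(b(X_t,\al),s(X_t,\gam)\big)\dif t;\\
\beta>1:&\quad\K_\al(\al)=\frac{C_\al(\beta)}{2T}\int_0^Tb(X_t,\al)^2\dif t,\qquad\K_\gam(\gam)=\frac1T\int_0^Tk\big(0,s(X_t,\gam)\big)\dif t.
\end{align*}
Each contrast $\K$ is defined on the closure of the corresponding domain $\Xi\in\{\Theta,\Theta_\al,\Theta_\gam\}$. We call $\xi\in\overline\Xi$ \emph{stationary} if $\nabla\K(\xi)\cdot(\xi'-\xi)\ge0$ for all $\xi'\in\overline\Xi$.

\begin{theorem}\label{thm:fix}
Let Assumptions \ref{A1} to \ref{A3} hold, and suppose that $\inf_\Theta\pi>0$.
\begin{enumerate}
\item[(i)] On the event that the true value is the only stationary point of each contrast, w.h.p.\ $\Gap(\Pfix)\ge\lam$ and $\lam\sqrt N\le\tmix(\Pfix)\le C\sqrt N$.
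\item[(ii)] On the event that some contrast has a strict local minimum away from the true value, w.h.p.\ $\Gap(\Pfix)\le e^{-\lam r_N^2}$ and $\tmix(\Pfix)\ge e^{\lam r_N^2}$. On this event the last term of \eqref{eq:local} cannot be dropped for $\Pfix$.
\end{enumerate}
\end{theorem}

These three results are proved in Appendix \ref{app:main}.

\section{Examples}\label{sec:ex}

In both examples the prior is uniform. By Theorem \ref{thm:main}, the multiscale algorithm has mixing time of order $\log^2N$ in both.

\subsection{A model without spurious stationary points}

Let $\beta=1$, let $a$ be affine in $\al$, and let $\log c$ be affine in $\gam$. Suppose that Assumptions \ref{A1} and \ref{A2} hold, as they do for the Cauchy driven Ornstein--Uhlenbeck process. Lemma \ref{lem:stable} gives $y_1\partial_1k(y)>0$ for $y_1\ne0$. Since $b$ is linear in $\al-\al_0$, it follows that $\partial_\al\K_\theta\cdot(\al-\al_0)>0$ for $\al\ne\al_0$. So a stationary point has $\al=\al_0$. Up to an additive constant, $k(0,y_2)=y_2+\E\log(1+e^{-2y_2}J_1^2)$. This function is strictly convex, so $y_2\partial_2k(0,y_2)>0$ for $y_2\ne0$, and the same argument gives $\gam=\gam_0$. Hence the fixed-scale algorithm has a uniform spectral gap and mixing time of exact order $\sqrt N$.

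\subsection{A model with a second mode}

Let $\beta>1$, $\Theta=(-1,5)\times(-1,1)$, $\tz=0$, and
\[
a(x,\al)=\sin\al+\frac{\al}{100}\sin x,\qquad c(x,\gam)=e^\gam .
\]
Then $X=X_0+J$ and $b=a$. Assumption \ref{A2} holds because $\sin X_t$ is almost surely not constant and $\partial_\al a(x,0)>0$. For all $x$ we have $|a(x,3)|<0.2$, while $|a(x,2)|$ and $|a(x,4)|$ exceed $0.7$. Thus $\K_\al$ has a local minimum in $(2,4)$, which is strict because $\K_\al$ is analytic and not constant. For $\beta=3/2$, Theorem \ref{thm:fix} gives $\tmix(\Pfix)\ge\exp(\lam N^{1/3})$.

\appendix

\section{Proofs for the Bernstein--von Mises theorem}\label{app:bvm}

From now on we write $r=r_N$, $\kappa=h^{1-1/\beta}=r/\sqrt N\le1$ and $\ep_n=\ep_n(\tz)$.

\subsection{Some properties of the stable density}

\begin{lemma}\label{lem:stable}
Let $\Psi(t)=\log\phi_\beta(\sqrt t)$ for $t\ge0$.
\begin{enumerate}
\item[(a)] $\Psi'(x^2)=-\int(2v)^{-1}F_\beta(\dif v|x)$, and $|\Psi^{(j)}(t)|\le C_j(1+t)^{-j}$ for $j\ge1$.
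\item[(b)] Each partial derivative of $\ell$ of positive order is bounded for $z\in\R$ and $y$ in a compact set.
\item[(c)] The function $k$ is smooth. It satisfies $k(y)\ge\lam|y|^2$ on each compact set, and $\nabla k(y)\cdot y\ge\lam|y|^2$ near $0$. Moreover $\partial_1k(y)=y_1\chi(y)$, where $\chi$ is smooth and positive and $\chi(0)=C_\al(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use three standard facts \cite[Section 14]{Sato}: $\phi_\beta(x)\ge\lam(1+|x|)^{-1-\beta}$, $f_\beta(v)\le Cv^{-1-\beta/2}$, and all negative moments of $F_\beta$ are finite. As in \cite[Lemma C.1]{JKM}, they give
\[
\int v^{-j}F_\beta(\dif v|x)\le C_j(1+x^2)^{-j}.
\]
For $|x|\le1$ this is immediate, and for $|x|>1$ one substitutes $v=x^2w$. By \eqref{eq:mix}, $\Psi^{(j)}(x^2)$ is the $j$th cumulant of $-1/(2v)$ under $F_\beta(\cdot|x)$. This proves (a).

By (a) and the chain rule, $|(\log\phi_\beta)^{(j)}(x)|\le C_j(1+|x|)^{-j}$ for $j\ge1$. A derivative of $\ell$ is a linear combination of a constant and terms $e^{-iy_2}x^j(\log\phi_\beta)^{(i+j)}(x)$, where $i+j\ge1$ and $x=e^{-y_2}(z-y_1)$. This proves (b), and hence the smoothness of $k$.

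The two lower bounds in (c) hold because $k(0)=0$, $k(y)>0$ for $y\ne0$, and $\nabla^2k(0)$ is positive definite. By \eqref{eq:mix}, $\phi_\beta'<0$ on $(0,\infty)$. So $\omega(z)=-\partial_z\log\phi_\beta(e^{-y_2}z)$ is odd, bounded and positive for $z>0$, and
\[
\partial_1k(y)=\int_0^\infty\omega(z)\{\phi_\beta(z-y_1)-\phi_\beta(z+y_1)\}\dif z .
\]
This expression has the sign of $y_1$. Its $y_1$-derivative at $y_1=0$ is $-2\int_0^\infty\omega\phi_\beta'>0$. Hence $\chi(y)=\int_0^1\partial_1^2k(ty_1,y_2)\dif t$ has the stated properties.
\end{proof}

\subsection{Estimates for the quasi-likelihood}

\begin{lemma}\label{lem:res}
Let $z_n=h^{-1/\beta}(J_{nh}-J_{(n-1)h})$. Then $\sum_{n=1}^N|\ep_n-z_n|=O_p(\sqrt N)$. If $f(x,\theta)$ is locally Lipschitz in $x$, uniformly in $\theta$, then
\begin{equation}\label{eq:riem}
\sup_\theta\bigg|\frac1N\sum_{n=1}^Nf(X_{(n-1)h},\theta)-\frac1T\int_0^Tf(X_t,\theta)\dif t\bigg|=O_p(N^{-1/2}).
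\end{equation}
\end{lemma}

\begin{proof}
The event that $\sup_{t\le T}|X_t|<B$ and that $J$ has no jump of size above $B$ has probability tending to one as $B\to\infty$. On this event $X$ and $J$ are unchanged if we delete such jumps and extend the coefficients by constants outside $[-B,B]$. We may therefore assume that $J$ is a pure-jump martingale with L\'evy density $C|z|^{-1-\beta}1_{\{|z|\le B\}}$. We may also assume that $a_0=a(\cdot,\al_0)$ and $c_0=c(\cdot,\gam_0)$ are bounded and Lipschitz, with $\inf c_0>0$.

Let $q=4\beta/(2+\beta)\in(\beta,2)$. For bounded predictable $H$, the Burkholder--Davis--Gundy inequality and the subadditivity of $x^{q/2}$ give
\[
\E\Big|\int_t^{t'}H\dif J\Big|^q\le C\,\E\sum_{t<\tau\le t'}|H_\tau\Delta J_\tau|^q\le C\int_t^{t'}\E|H_\tau|^q\dif\tau .
\]
Hence $\|X_{t'}-X_t\|_q\le C|t'-t|^{1/q}$, which implies \eqref{eq:riem}. With $x=X_{(n-1)h}$,
\[
h^{1/\beta}c_0(x)(\ep_n-z_n)=\int_{(n-1)h}^{nh}\{a_0(X_t)-a_0(x)\}\dif t+\int_{(n-1)h}^{nh}\{c_0(X_{t-})-c_0(x)\}\dif J_t .
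\]
A second application of the inequality gives $\|\ep_n-z_n\|_q\le Ch^{2/q-1/\beta}=C\sqrt h$.
\end{proof}

Write $b_n=b(X_{(n-1)h},\al)$, $s_n=s(X_{(n-1)h},\gam)$ and $Y_n=Y_n(\theta)=(\kappa b_n,s_n)$. Then
\begin{equation}\label{eq:Y}
\ep_n(\theta)=e^{-s_n}(\ep_n-\kappa b_n),\qquad|Y_n|\le C,\qquad|Y_n(\theta)-Y_n(\theta')|\le\frac{C|u-u'|}{\sqrt N},
\end{equation}
where $C$ depends on the data only through a bound on $\sup_t|X_t|$. Put $\tilde\ell(z,y)=\ell(z,y)-\ell(z,0)+k(y)$. We obtain the decomposition
\[
\mathbb H_N(\tz)-\mathbb H_N(\theta)=G(u)+R(u),\qquad G(u)=\sum_{n=1}^Nk(Y_n),\quad R(u)=-\sum_{n=1}^N\tilde\ell(\ep_n,Y_n).
\]
Here $G(0)=R(0)=0$, $\nabla G(0)=0$ and $\nabla R(0)=-\Delta_N$. By Lemma \ref{lem:stable}(c),
\begin{equation}\label{eq:grad}
\nabla_{u_\al}G=\frac rN\sum_{n=1}^N\chi(Y_n)b_n\partial_\al b_n,\qquad
\nabla_{u_\gam}G=\frac1{\sqrt N}\sum_{n=1}^N\partial_2k(Y_n)\partial_\gam s_n .
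\end{equation}

\begin{lemma}\label{lem:GR}
W.h.p., for all $u\in\mathbb U_N$:
\begin{enumerate}
\item[(a)] $|\nabla R(u)|\le C$, $|\nabla^2R(u)|\le C/r$ and $|\nabla^2G(u)|\le C$;
\item[(b)] $G(u)\ge\lam|u|^2$ and $G(u)-G(0,u_\gam)\ge\lam|u_\al|^2$;
\item[(c)] $\nabla G(u)\cdot u\ge\lam|u|^2$ if $|\theta-\tz|\le\lam$;
\item[(d)] $|G(u)-\frac12I(\tz)[u,u]|\le C(|u|^2+|u|^3)/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to argue on the event $\{\sup_t|X_t|\le B\}$ for fixed $B$.

(a) We have
\[
-\nabla R(u)=\frac1{\sqrt N}\sum_n\big(\partial_{y_1}\tilde\ell(\ep_n,Y_n)\partial_\al b_n,\ \partial_{y_2}\tilde\ell(\ep_n,Y_n)\partial_\gam s_n\big).
\]
Each entry of this vector, and each $\theta$-derivative of an entry, has the form $N^{-1/2}\sum_ng(\ep_n,X_{(n-1)h},\theta)$. By Lemma \ref{lem:stable}(b), $g$, $\partial_zg$ and $\partial_\theta g$ are bounded for $|x|\le B$, uniformly in $N$. Also $\int g(z,x,\theta)\phi_\beta(z)\dif z=0$, because $\int\tilde\ell(z,y)\phi_\beta(z)\dif z=0$ for all $y$.

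By Lemma \ref{lem:res}, replacing $\ep_n$ by $z_n$ changes the normalized sum by $O_p(1)$, uniformly in $\theta$. After inserting $1_{\{|X_{(n-1)h}|\le B\}}$, the new summands and their $\theta$-derivatives are bounded martingale differences. Burkholder's inequality bounds the normalized sum and its derivative in $L^{p+1}$, uniformly in $\theta$ and $N$. As in \cite{Yos}, the Sobolev embedding of $W^{1,p+1}(\Theta)$ in the bounded continuous functions then shows that the supremum over $\theta$ is $O_p(1)$. Since $\nabla_u=D_N^{-1}\partial_\theta$, both bounds on $R$ follow.

For $G$, differentiate the first expression in \eqref{eq:grad} in $u$ and the second in $u_\gam$. The derivatives bring factors of at most $1/r$ and $1/\sqrt N$, respectively, so all blocks of $\nabla^2G$ are bounded.

(b) Write $b(x,\al)=\bar b(x,\al)\cdot(\al-\al_0)$, where $\bar b(x,\al)=\int_0^1\partial_\al b(x,\al_0+t(\al-\al_0))\dif t$. Consider the compact set of pairs $(\al,w)$ with $\al\in\overline\Theta_\al$, $|w|=1$ and $\al-\al_0=|\al-\al_0|w$. On this set the continuous function $\int_0^T(\bar b(X_t,\al)\cdot w)^2\dif t$ is almost surely positive. This follows from the first part of Assumption \ref{A2} when $\al=\al_0$, and from the second part otherwise. By \eqref{eq:riem}, w.h.p.\ $N^{-1}\sum_nb_n^2\ge\lam|\al-\al_0|^2$ for all $\al$. The same argument applies to $s$. Thus
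\begin{equation}\label{eq:Ylow}
\sum_n(\kappa b_n)^2\ge\lam|u_\al|^2,\qquad\sum_ns_n^2\ge\lam|u_\gam|^2 .
\end{equation}
Now use $k(y)\ge\lam|y|^2$ and $k(y)-k(0,y_2)=\int_0^{y_1}t\chi(t,y_2)\dif t\ge\lam y_1^2$, both valid on compact sets.

(c) We have $\nabla G(u)\cdot u=\sum_n\nabla k(Y_n)\cdot\partial_\theta Y_n(\theta)[\theta-\tz]$. For $\theta'=\theta$ and for $\theta'=\tz$, Taylor's formula gives
\begin{equation}\label{eq:tay}
\big|Y_n(\theta)-\partial_\theta Y_n(\theta')[\theta-\tz]\big|\le C\big(\kappa|\al-\al_0|^2+|\gam-\gam_0|^2\big)\le\frac{C|\theta-\tz||u|}{\sqrt N}.
\end{equation}
Also $|\nabla k(Y_n)|\le C|u|/\sqrt N$. For small $|\theta-\tz|$, Lemma \ref{lem:stable}(c) and \eqref{eq:Ylow} therefore give $\nabla G(u)\cdot u\ge(\lam-C|\theta-\tz|)|u|^2$.

(d) Expand $k(y)=\frac12\nabla^2k(0)[y,y]+O(|y|^3)$. Use \eqref{eq:tay} with $\theta'=\tz$, together with $|\theta-\tz|\le|u|/r$. Up to an error $C|u|^3/r$, $G(u)$ is then the Riemann sum for $\frac12I(\tz)[u,u]$. Apply \eqref{eq:riem}.
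\end{proof}

Fix $\varepsilon>0$. In the remaining proofs for the SDE we take $N$ large and work on an event of probability at least $1-\varepsilon$ with the following properties: Lemma \ref{lem:GR} holds with constants $C_0$ and $\lam_0\le1$, $\sup_t|X_t|\le C_0$, and the eigenvalues of $I(\tz)$ lie in $[\lam_0,C_0]$.

Let $d=1\vee\operatorname{diam}\Theta$, so that $|u_\al|\le dr$ and $|u|\le d\sqrt N$. On $\mathcal S=D_N(\Theta_+-\tz)$ define
\[
\zeta(u)=\log\frac{\sup\pi}{\pi(\theta)}\ge0,\qquad E(u)=C_1+G(u)+R(u)+\zeta(u).
\]
Then $\bar\pi_N\propto e^{-E}$. By Lemma \ref{lem:GR}(a) and (b), we can choose $C_1$ and $0<\lam_1\le d^{-2}$ such that
\begin{equation}\label{eq:E}
1+\lam_1|u|^2+\zeta(u)\le E(u)\le C(1+|u|^2)+\zeta(u).
\end{equation}
Choose $\rho\in(0,\lam_0/3]$ such that the closed ball of radius $3\rho$ about $\tz$ lies in $\Theta$ and $\pi\ge\pi(\tz)/2$ on it. Let $\mathcal N$ be the image of this ball in the $u$-coordinates. It contains $\{|u|\le3\rho r\}$. On $\mathcal N$ we have $\zeta\le C$ and $|\nabla G(u)|\ge\lam_0|u|$. In particular $\int e^{-E}\dif u\ge\lam$, and so
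\begin{equation}\label{eq:tail}
\bar\pi_N(u)\le Ce^{-\lam_1|u|^2},\qquad\inf_{|u|\le1}\bar\pi_N(u)\ge\lam,\qquad\bar\Pi_N(e^{E/2})\le C .
\end{equation}

\subsection{Proof of Theorem \ref{thm:bvm}}

Let $\mathbb Z=e^{-G-R}$ on $\mathbb U_N$ and $\mathbb Z=0$ elsewhere. Let $\mathbb Z^0(u)=\exp(\Delta_N\cdot u-\frac12I(\tz)[u,u])$. Both functions are at most $Ce^{-\lam|u|^2}$. Lemma \ref{lem:GR}(a) and (d) and the inequality $|e^x-e^y|\le|x-y|(e^x\vee e^y)$ give
\[
|\mathbb Z(u)-\mathbb Z^0(u)|\le Cr^{-1}(1+|u|^3)e^{-\lam|u|^2}
\]
on $\mathbb U_N$. The bound also holds outside $\mathbb U_N$, since $|u|\ge\rho r$ there. The integrals of $\mathbb Z(u)\pi(\theta)$ and $\mathbb Z^0(u)\pi(\tz)$ are bounded below. After normalization we get
\[
\delta_N(t)\le\frac Cr+C\int_{\mathbb U_N}e^{t|u|-\lam|u|^2}\,|\pi(\tz+D_N^{-1}u)-\pi(\tz)|\dif u .
\]
The last integral tends to zero by dominated convergence. It is $O(1/r)$ under the Lipschitz condition.

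The tilted prior has quasi-posterior density $\bar\pi_N(u)e^{u_1/r}/\bar\Pi_N(e^{u_1/r})$, where $u_1$ is the first coordinate of $u$. By \eqref{eq:tail}, the total variation distance between the two quasi-posteriors is
\[
r^{-1}\int|u_1-\bar\Pi_N(u_1)|\,\bar\Pi_N(\dif u)+O(r^{-2})\ge\lam/r .
\]
Since $\varphi_N$ does not depend on the prior, the last assertion follows from the triangle inequality. \qed

\section{Proofs of the general bounds}\label{app:gen}

\subsection{Proof of Proposition \ref{prop:up}}

We use Harris' theorem in the form of \cite[Theorem 1.3]{HM}. Suppose that $W\ge0$ and $PW\le(1-\eta)W+B$ with $\eta\in(0,1)$. Suppose also that $P(u,\cdot)\ge\eta'\nu$ on $\{W\le3B/\eta\}$ for some $\eta'>0$. Then there are $\eta'',\lam>0$, depending only on $\eta,\eta',B$, such that $P$ contracts the distance $\int(1+\eta''W)\dif|\mu_1-\mu_2|$ between probability measures by the factor $e^{-\lam}$.

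As in \cite{RT}, the drift function is a function of the target density. Convexity gives $e^{tx}-1\le t(e^x-1)$ for $0\le t\le1$. Hence \eqref{eq:dom} implies
\begin{equation}\label{eq:uphill}
A(u,v)\big(e^{t(E(v)-E(u))}-1\big)\le t\quad(0\le t\le1),\qquad A(u,v)\big(E(v)-E(u)\big)\le1 .
\end{equation}
Let $W=e^{\sqrt E}$. By concavity, $\sqrt{E(v)}-\sqrt{E(u)}\le t(E(v)-E(u))$ with $t=1/(2\sqrt{E(u)})$. So \eqref{eq:uphill} and (C2) give
\[
\frac{PW(u)}{W(u)}\le1+\frac1{2\sqrt{E(u)}}-\delta(1-e^{-\delta})1_{\{E(u)\ge E_0\}} .
\]
Since $1-e^{-\delta}\ge\delta/2$, this yields $PW\le(1-\delta^2/4)W+B$ with $B=\exp\sqrt{E_0\vee4\delta^{-4}}$. In particular $\mu(W)\le4B/\delta^2$. Condition (C1) gives the minorization on each sublevel set of $W$, and \eqref{eq:geo} follows.

The passage to the spectral gap is as in \cite{RR}. For bounded $f$ with $\mu(f)=0$, \eqref{eq:geo} gives
\[
\mu(fP^{2m}f)\le C\mu(W)\|f\|_\infty^2e^{-2\lam m}\qquad(m\ge0).
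\]
Since $P$ is self-adjoint, the spectral measure of $f$ is carried by $[-e^{-\lam},e^{-\lam}]$. Such $f$ are dense among the centred functions in $L^2(\mu)$, so $\Gap(P)\ge1-e^{-\lam}$.

Now assume (C3), and let $\tilde E=E\wedge\bar E$. On $\{E\ge4L\}$ we have $\tilde E\ge4L$, and \eqref{eq:uphill} gives
\[
P\tilde E\le\tilde E+1-\frac{\tilde E}{2L}\le\Big(1-\frac1{4L}\Big)\tilde E .
\]
The hitting time $\tau$ of $\{E<4L\}$ therefore satisfies $\mathbf P(\tau>j)\le\bar Ee^{-j/(4L)}$ for every integer $j\ge0$ and every start. On $\{\tau\le m/2\}$, apply the strong Markov property and \eqref{eq:geo}. The complementary event contributes at most $2\mathbf P(\tau>m/2)\le4\bar Ee^{-m/(8L)}$. \qed

\subsection{Proof of Proposition \ref{prop:low}}

An increment $W=\Gamma Z$ has length $|W|=Y|Z|$, where $Y=|\Gamma Z|/|Z|$ is independent of $|Z|$. We may assume $\mathbf P(Y>0)>0$. Following \cite[Definition 3.3]{DRWW}, put
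\[
q(t)=\mathbf Ee^{-|t-\log Y|/2},\qquad g(\vartheta)=\int_{\log\varrho}^{\log|x|}\frac{1_{\{t>\log|\vartheta|\}}}{q(t)}\dif t .
\]
Then $q>0$, $\int q\le4$, and $q(t-y)\ge e^{-y/2}q(t)$ for $y\ge0$. We have $g(x)=0$. On $\{|\vartheta|\le\varrho\}$ the function $g$ takes its maximal value $\bar g$, and $\bar g\ge\frac14\log^2(|x|/\varrho)$ by the Cauchy--Schwarz inequality.

Let $\psi(z)=(|1-z|^{-1/2}-1)^+$ for $z\ge0$. If $|\vartheta|=e^t$, then $|\vartheta+W|\ge|e^t-|W||$, and so
\[
\big(g(\vartheta+W)-g(\vartheta)\big)^+\le\int_0^\infty\frac{e^{y/2}}{q(t)}1_{\{|1-e^{-t}|W||<e^{-y}\}}\dif y=\frac{2\psi(e^{-t}|W|)}{q(t)} .
\]
The density $f$ of $|Z|$ satisfies $zf(z)\le C_pe^{-|\log z|/2}$. Hence, for $w>0$,
\[
\mathbf E\psi(w|Z|)\le C_p\int_0^\infty\psi(z)e^{-|\log z-\log w|/2}\frac{\dif z}z\le C_pe^{-|\log w|/2}\int_0^2\psi(z)e^{|\log z|/2}\frac{\dif z}z .
\]
The last integral is finite, because $\psi(z)=O(z)$ at $0$ and $\psi$ is integrable at $1$. Taking $w=e^{-t}Y$ and averaging over $Y$ gives $\mathbf E\psi(e^{-t}|W|)\le C_pq(t)$.

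Thus the positive part of each increment of $g(\vartheta_j)$ has mean at most $C_p$, whatever the acceptance rule. Markov's inequality gives $\mathbf P(\max_{j\le m}g(\vartheta_j)=\bar g)\le C_pm/\bar g$. \qed

\section{The acceptance probability and proofs of the main results}\label{app:main}

We work in the $u$-coordinates, on the event and with the notation fixed after Lemma \ref{lem:GR}.

\subsection{Estimates for the acceptance probability}

For $u,v\in\mathcal S$, let $A_K(u,v)$ be the probability that Algorithm \ref{alg} accepts the proposal $v$ from $u$, given $K$.

\begin{lemma}\label{lem:acc}
Both algorithms are $\bar\Pi_N$-reversible and of Metropolis type. Moreover,
\begin{align}
A_K(u,v)&\ge\exp\{-E(v)-C|u-v|^2\},\label{eq:acc1}\\
A_K(u,v)&\ge\tfrac12\qquad\text{if }E(u)-E(v)\ge2+C|u-v|^2/K.\label{eq:acc2}
\end{align}
\end{lemma}

\begin{proof}
Let $g_\theta$ be the density of $\bigotimes_nF_\beta(\cdot|\ep_n(\theta))$, so that $\mathbb L_N(\theta|V)=\mathbb L_N(\theta)g_\theta(V)$. Put
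\[
q_0=\prod_{j=0}^{K-1}g_{\theta^{(j)}}(V^{(j)}),\qquad q_1=\prod_{j=0}^{K-1}g_{\theta^{(j+1)}}(V^{(j)}),\qquad\Lambda=\log\frac{q_0}{q_1}.
\]
The latent variables have density $q_0$, and the ratio in Algorithm \ref{alg} equals $e^{E(u)-E(v)-\Lambda}$. Hence
\[
e^{-E(u)}A_K(u,v)=\int\min\{e^{-E(u)}q_0,\ e^{-E(v)}q_1\}.
\]
The right side is at most $e^{-E(v)}$. It is symmetric in $u$ and $v$, as one sees by reversing the order of the $V^{(j)}$. The proposal is symmetric and independent of $K$, so the first assertion follows. This part of the proof holds for all data.

By Lemma \ref{lem:stable}(a), the Kullback--Leibler divergence of $F_\beta(\cdot|x)$ from $F_\beta(\cdot|x')$ is
\[
\Psi(x'^2)-\Psi(x^2)-\Psi'(x^2)(x'^2-x^2)\le\frac{C(x'^2-x^2)^2}{(1+x^2\wedge x'^2)^2}.
\]
Take $x=\ep_n(\theta^{(j)})$ and $x'=\ep_n(\theta^{(j+1)})$. By \eqref{eq:Y}, $1+|x|$ and $1+|x'|$ are within constant factors of $1+|\ep_n|$, and
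\[
|x-x'|\le\frac{C(1+|\ep_n|)|u-v|}{K\sqrt N}.
\]
The divergence is therefore at most $C|u-v|^2/(K^2N)$. Summing over $n$ and $j$ gives $\mathbf E\Lambda\le C|u-v|^2/K$. Since $\mathbf E\Lambda^-\le\mathbf Ee^{-\Lambda}=1$, we obtain
\[
\mathbf E\Lambda^+\le1+C|u-v|^2/K .
\]
Markov's inequality now gives \eqref{eq:acc2}. Jensen's inequality gives $A_K(u,v)\ge\exp\{-(E(v)-E(u))^+-\mathbf E\Lambda^+\}$, and \eqref{eq:acc1} follows because $E\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Consider the proposals with $S=1$ that land in the unit ball. By \eqref{eq:E} and \eqref{eq:acc1}, both kernels dominate $\lam e^{-C(1+|u|^2)}$ times Lebesgue measure on that ball. This gives (C1).

Two remarks simplify the verification of (C2) and (C3). First, any fixed ball lies in $\mathcal N$ for large $N$, and $E$ is bounded on it. So, by increasing $E_0$, we may assume that $|u|$ exceeds any given constant. Second, \eqref{eq:E} gives $\sqrt{E(u)}\le C(|u|+\zeta(u))$ for $|u|\ge1$, and $\sqrt{E(u)}-\sqrt{E(v)}\ge(E(u)-E(v))/(2\sqrt{E(u)})$. Hence (C2) holds at $u$ as soon as
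\begin{equation}\label{eq:desc}
P\big(u,\{v:E(u)-E(v)\ge\lam|u|+\zeta(u)\}\big)\ge\lam .
\end{equation}
For a vector $g$, let $\mathcal C(g)=\{w:|w|\le1,\ g\cdot w\le-|g|/2\}$. The volume of this set is bounded below by a constant depending only on the dimension.

\medskip\noindent\emph{Step 1: moves of scale $1$.}
Suppose that there is a set of vectors $w$, of volume at least $\lam$, on which
\begin{equation}\label{eq:unit}
|w|\le d+1,\qquad u+w\in\mathcal S,\qquad\zeta(u+w)\le C,\qquad\nabla G(u)\cdot w\le-\lam|u| .
\end{equation}
With probability at least $\lam$ we have $S=1$ and $Z$ in this set. By Lemma \ref{lem:GR}(a),
\[
E(u)-E(u+w)\ge\lam|u|-C+\zeta(u).
\]
For large $|u|$, \eqref{eq:acc2} then applies for every $K$, and \eqref{eq:desc} follows for both algorithms.

If $|\theta-\tz|\le2\rho$, the set $\mathcal C(\nabla G(u))$ satisfies \eqref{eq:unit}, because $u+w\in\mathcal N$ and $|\nabla G(u)|\ge\lam_0|u|$. So (C2) holds in this region for both algorithms.

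\medskip\noindent\emph{Step 2: moves of scale $r$.}
Let $P=\Pms$, and suppose that $|\gam-\gam_0|\le\rho$ and $|\al-\al_0|\ge\rho$. Put $u^0=(0,u_\gam)\in\mathcal N$. For $0<\eta\le\rho$, consider the points
\[
v=u^0+\eta rw,\qquad w\in\mathcal C(\nabla G(u^0)).
\]
They lie in $\mathcal N$ and satisfy $|v-u|\le(d+1)r$. Compare $G(u)$ with $G(u^0)$ by Lemma \ref{lem:GR}(b), and $G(u^0)$ with $G(v)$ by Taylor's formula. Since $R$ is Lipschitz, this gives
\[
E(u)-E(v)\ge\lam_0\rho^2r^2+\tfrac12\lam_0\eta r|u_\gam|-C_0\eta^2r^2-Cr+\zeta(u).
\]
Fix $\eta$ with $C_0\eta^2\le\lam_0\rho^2/2$. For large $N$ the right side is at least $\lam r(r+|u_\gam|)+\zeta(u)$. Therefore \eqref{eq:acc2} applies whenever $K\ge K_0$, for a constant $K_0$.

When $S=r$, the point $v$ is proposed if $Z=(v-u)/r$. These values of $Z$ form a bounded set whose volume is bounded below. The event $\{S=r,\ K\ge K_0\}$ has probability bounded below, and $r+|u_\gam|\ge|u|/d$. This proves \eqref{eq:desc}.

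\medskip\noindent\emph{Step 3: moves of scale $|u|$.}
Let $P=\Pms$ and $B=2d\vee\rho^{-1}$. Condition on a value $S\in[1,\sqrt N]$ with
\begin{equation}\label{eq:S}
|u|/B\le S\le B|u| .
\end{equation}
For $0<\eta\le1/B$, consider the points
\[
v=\eta\big((S\wedge r)w_\al,\ Sw_\gam\big),\qquad|w|\le1 .
\]
They lie in $\mathcal N$ and satisfy $|v|\le\eta B|u|$. Fix $\eta$ small enough. Then, for $|u|$ above a constant, \eqref{eq:E} gives $E(v)\le\lam_1|u|^2/2$. Since $\lam_1|u|^2\le N$, it follows that
\begin{equation}\label{eq:halve}
E(v)\le\tfrac12(E(u)\wedge N),\qquad E(u)-E(v)\ge\tfrac12\lam_1|u|^2+\zeta(u).
\end{equation}
As $|u-v|\le2|u|$, \eqref{eq:acc2} applies once $K$ exceeds a constant. The point $v$ is proposed if
\[
Z=\eta w-\big(u_\al/(S\wedge r),\ u_\gam/S\big).
\]
These values form a ball of radius $\eta$ whose centre has norm at most $2B$. So, given any $S$ satisfying \eqref{eq:S}, the chain moves to a point satisfying \eqref{eq:halve} with probability at least $\lam$.

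If $|\gam-\gam_0|\ge\rho$, the value $S=\sqrt N$ satisfies \eqref{eq:S}, and we obtain \eqref{eq:desc}. For any $u\in\mathcal S$ with $|u|\ge2d$, the interval $[|u|/(2d),|u|/d]$ lies in $[1,\sqrt N]$ and its points satisfy \eqref{eq:S}. The scale $S$ falls in this interval with probability at least $\log2/(2\log N)$. Hence (C3) holds with $\bar E=N$ and $L=C\log N$.

\medskip\noindent\emph{Proof of (ii).}
The three regions in which \eqref{eq:desc} was verified cover $\Theta$. So $\Pms$ satisfies (C1) to (C3), with $\delta$ and $E_0$ independent of $N$. Apply Proposition \ref{prop:up}, and note that $e^{2\sqrt L}\le N$ for large $N$.

\medskip\noindent\emph{Proof of (i).}
We restrict the chain to a large set, in the spirit of \cite{YR}. Let $E_1=\lam_1\rho^2r^2$ and $\mathcal S^\circ=\{E<E_1\}$. By \eqref{eq:E}, $|\theta-\tz|\le\rho$ on $\mathcal S^\circ$. Let $P^\circ$ be obtained from $P$ by rejecting all moves that leave $\mathcal S^\circ$. It is of Metropolis type for $\mu^\circ=\bar\Pi_N(\cdot|\mathcal S^\circ)$. It satisfies (C1), and it satisfies (C2) by Step 1. Thus \eqref{eq:geo} holds for $P^\circ$. Also $\|\mu^\circ-\bar\Pi_N\|_\TV\le Ce^{-E_1/2}$ by \eqref{eq:tail}.

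The two chains can be coupled so that they agree until the $P$-chain leaves $\mathcal S^\circ$, at a time $\tau$. By \eqref{eq:uphill}, $(2/3)^me^{E(u_m)/2}$ is a supermartingale. If $|u|\le\lam r$ with $\lam$ small, then $E(u)\le C(1+|u|^2)\le E_1/2$. For $m\le E_1/4$ we get
\[
\mathbf P(\tau\le m)\le(3/2)^me^{(E(u)-E_1)/2}\le e^{-E_1/8},
\]
and therefore
\[
\|P^m(u,\cdot)-\bar\Pi_N\|_\TV\le Ce^{\sqrt{E(u)}-\lam m}+Ce^{-E_1/8}.
\]
This is \eqref{eq:local} for $m\le E_1/4$. At $m=\lfloor E_1/4\rfloor$ the right side is at most $Ce^{-\lam r^2}$. The left side is non-increasing in $m$, so \eqref{eq:local} holds for all $m$.

\medskip\noindent\emph{Proof of (iii).}
Let $\mathcal B=\{\theta':|\theta'-\tz|\le r^{-1/2}\}$. By \eqref{eq:tail}, $\Pi_N(\mathcal B^c)\le Ce^{-\lam r}\le C/\sqrt N$. Since $\log r\ge\lam\log N$, Proposition \ref{prop:low} applied to $\vartheta_m-\tz$ gives
\begin{equation}\label{eq:hit}
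\mathbf P(\vartheta_j\in\mathcal B\text{ for some }j\le m)\le Cm/\log^2N .
\end{equation}
For the fixed-scale algorithm, the expected displacement of the $\gam$-block in $m$ steps is at most $Cm/\sqrt N$. If $\gam\ne\gam_0$, Markov's inequality gives $\mathbf P(\vartheta_m\in\mathcal B)\le Cm/\sqrt N$. In both cases the total variation distance is at least $2\{\Pi_N(\mathcal B)-\mathbf P(\vartheta_m\in\mathcal B)\}$. The lower bounds on $\tmix$ follow because $\Theta_+$ contains a neighbourhood of $\tz$. \qed

\subsection{Proof of Corollary \ref{cor}}

Consider first a stationary chain. Integrating \eqref{eq:local} against $\bar\Pi_N$ and using \eqref{eq:tail}, we bound the covariance of $f(u_0)$ and $f(u_m)$ by $Ce^{-\lam m}+Ce^{-\lam r^2}$. The mean squared error is thus at most $C/M+Ce^{-\lam r^2}$. For $\Pms$ the spectral gap removes the second term.

A chain started at $u_0$ can be coupled with a stationary one from time $m_0$ onwards. Its mean squared error is then at most twice the stationary one, plus
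\[
C(m_0/M)^2+C\|P^{m_0}(u_0,\cdot)-\bar\Pi_N\|_\TV .
\]
Take $m_0=\lceil C(|u_0|+\log M)\rceil$ in Theorem \ref{thm:main}(i), and $m_0=\lceil C\log N\log(NM)\rceil$ in Theorem \ref{thm:main}(ii). Since $\log^4M\le CM$, the two bounds follow.

By \eqref{eq:tail} the measures $\bar\Pi_N$ are uniformly tight, and the test functions defining $\|\cdot\|_{\mathrm{BL}}$ are totally bounded on each ball. So, up to an arbitrarily small error, $\|F_M-\bar\Pi_N\|_{\mathrm{BL}}$ is controlled by finitely many bounded test functions, chosen independently of $N$. This gives \eqref{eq:lc} in the stated cases.

Finally, suppose that $M\le C\log^2N$ along a subsequence and that the start $\theta\ne\tz$ is fixed. By \eqref{eq:hit}, with probability at least $1/2$ a fixed positive fraction of the iterates satisfy $|u_m|\ge r^{1/2}$. By tightness, \eqref{eq:lc} fails. \qed

\subsection{Proof of Theorem \ref{thm:fix}}

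Now $\mathcal S=\mathbb U_N$ and $\zeta$ is bounded. The constants obtained below from the contrasts depend on the path of $X$ but not on $N$. They can be made non-random by discarding an event of small probability. The terms $o(1)$ are uniform in $\theta$, by \eqref{eq:riem}.

\medskip\noindent\emph{Proof of (i).}
It suffices to verify \eqref{eq:unit} for $|\theta-\tz|>2\rho$. Indeed, (C2) then holds everywhere. Since $E\le CN$, Proposition \ref{prop:up} gives the gap and $\tmix\le C\sqrt N$. The lower bound is part of Theorem \ref{thm:main}.

Let $\K$ be a contrast with domain $\Xi$, and let $\rho'>0$. If $\xi$ is not stationary, then $\nabla\K(\xi)\cdot(\xi'-\xi)<0$ for all $\xi'$ in some closed ball inside $\Xi$. The same ball serves for all points near $\xi$. By compactness there is $\lam>0$ such that, whenever $\xi$ is at distance at least $\rho'$ from the true value, the set
\[
\mathcal W(\xi)=\{\xi'-\xi:\ \xi'\in\Xi,\ \nabla\K(\xi)\cdot(\xi'-\xi)\le-\lam\}
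\]
has volume at least $\lam$. Adding a vector of $\Xi-\xi$ to the corresponding block of $u$ keeps that block in its domain, because $\Xi$ is convex and the rates are at least $1$.

If $\beta=1$, then \eqref{eq:grad} gives $\nabla G(u)=\sqrt N(\nabla\K_\theta(\theta)+o(1))$. So $\mathcal W(\theta)$ satisfies \eqref{eq:unit}.

If $\beta>1$, then $\kappa\to0$, and \eqref{eq:grad} gives
\[
\nabla_{u_\al}G=r\big(\nabla\K_\al(\al)+O(|\gam-\gam_0|)+o(1)\big),\qquad\nabla_{u_\gam}G=\sqrt N\big(\nabla\K_\gam(\gam)+o(1)\big).
\]
Choose $\rho'\le\rho$ so small that $\nabla_{u_\al}G\cdot w_\al\le-\lam r$ whenever $|\al-\al_0|\ge\rho$, $|\gam-\gam_0|<\rho'$ and $w_\al\in\mathcal W(\al)$. There are two cases.

If $|\gam-\gam_0|\ge\rho'$, take $w\in(\Theta_\al-\al)\times\mathcal W(\gam)$. Then $\nabla G\cdot w\le-\lam\sqrt N+Cr$, and \eqref{eq:unit} holds because $r=o(\sqrt N)$.

Otherwise $|\al-\al_0|\ge\rho$. Put $g=\nabla_{u_\gam}G(u)$ and take $w\in\mathcal W(\al)\times\mathcal C(g)$, so that $\nabla G\cdot w\le-\lam r-|g|/2$. Lemma \ref{lem:GR}(c) at $(0,u_\gam)$ and the bound on $\nabla^2G$ give $|g|\ge\lam_0|u_\gam|-Cr$. Hence $r+|g|\ge\lam|u|$, and \eqref{eq:unit} holds again.

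\medskip\noindent\emph{Proof of (ii).}
Let $\xi\in\{\theta,\al,\gam\}$ be the argument of the contrast $\K$ in question, with true value $\xi_0$ and strict local minimum $\xi_1\ne\xi_0$. Put $\sigma=r^2$ if $\xi=\al$, and $\sigma=N$ otherwise. We claim that
\begin{equation}\label{eq:prof}
E(u)\ge\sigma(\K(\xi)+o(1)),\qquad\text{with equality if }\xi\ne\al\text{ or }|u_\gam|\le1 .
\end{equation}
If $\xi\ne\al$, this follows from $G/N=\K+o(1)$ and $|R|\le C\sqrt N$. If $\xi=\al$, choose $B\ge1$ with $\lam_1B^2\ge\sup\K_\al$. For $|u_\gam|>Br$ the claim follows from \eqref{eq:E}. For $|u_\gam|\le Br$ we have $|R|\le Cr$ and $\max_n|Y_n|\le C\kappa\to0$, so Lemma \ref{lem:stable}(c) gives
\[
G(u)=G(0,u_\gam)+r^2(\K_\al(\al)+o(1)).
\]
Since $0\le G(0,u_\gam)\le C|u_\gam|^2$, \eqref{eq:prof} is proved.

Choose $0<\varrho<|\xi_1-\xi_0|/2$ and $\eta>0$ such that $\K\ge\K(\xi_1)+3\eta$ when $\varrho/2\le|\xi-\xi_1|\le\varrho$. Let $\mathcal A=\{u:|\xi-\xi_1|\le\varrho\}$ and $\mathcal A'=\{u:|\xi-\xi_1|<\varrho/2\}$. By \eqref{eq:prof} and the continuity of $\K$,
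\[
\int_{\mathcal A\setminus\mathcal A'}e^{-E}\dif u\le CN^{p/2}e^{-\sigma(\K(\xi_1)+3\eta+o(1))},\qquad
\int_{\mathcal A}e^{-E}\dif u\ge\lam e^{-\sigma(\K(\xi_1)+\eta)} .
\]
As $\sigma$ grows like a power of $N$, we get $\bar\Pi_N(\mathcal A\setminus\mathcal A'|\mathcal A)\le e^{-\eta\sigma}$ and $\bar\Pi_N(\mathcal A)\ge e^{-C\sigma}$. A fixed-scale proposal from $\mathcal A'$ can leave $\mathcal A$ only if $|Z|\ge\varrho\sqrt\sigma/2$. Therefore
\[
\Phi:=\int\Pfix(u,\mathcal A^c)\,\bar\Pi_N(\dif u|\mathcal A)\le Ce^{-\lam\sigma}.
\]
By \eqref{eq:tail}, $\bar\Pi_N(\mathcal A)\le1/4$. Using the centred indicator of $\mathcal A$ as a test function gives $\Gap(\Pfix)\le\Phi/\bar\Pi_N(\mathcal A^c)\le2\Phi$.

At each step, a stationary chain moves from $\mathcal A$ to $\mathcal A^c$ with probability $\Phi\bar\Pi_N(\mathcal A)$, and it moves in the opposite direction with the same probability. So a chain started from $\bar\Pi_N(\cdot|\mathcal A)$ is outside $\mathcal A$ at time $m$ with probability at most $m\Phi$. Hence $\tmix(\Pfix)\ge1/(2\Phi)$. Since $\sigma\ge r^2$, both bounds in (ii) follow.

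In the same way, a chain started from $\bar\Pi_N(\cdot\,|\,|u|\le1)$ is in $\mathcal A$ at time $m$ with probability at most $Cm\Phi\bar\Pi_N(\mathcal A)$. At $m=N^2$ this is below $\bar\Pi_N(\mathcal A)/2$, so the distance to $\bar\Pi_N$ is at least $e^{-C\sigma}\ge e^{-CN}$. For $|u|\le1$ the first term of \eqref{eq:local} is then at most $Ce^{-\lam N^2}$. The second term is therefore needed. \qed

\end{document}
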